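# Derandomization and Selection in Unique Sink Orientations of Grids

Claude

*Autonomous unpublished manuscript*

**Abstract** Gärtner, Morris and Rüst showed that the sink of a unique sink orientation (USO) of a grid with $N$ elements and fixed dimension can be found with an expected number of $O(N)$ edge evaluations. We improve this theorem in two directions, both for fixed dimension and for arbitrary, possibly cyclic USO.

We remove the randomness at the price of a polylogarithmic factor: the sink can be found deterministically with $N(\log N)^{O(1)}$ edge evaluations, where the exponent depends on the dimension. We also extend the expected linear bound from the sink to the vertex with any prescribed refined index. Both results rest on the fact that the outmaps of any two vertices are nested in some dimension.

## 1 Introduction

Take $n$ disjoint nonempty sets, called *blocks*, with $N$ elements in total. The *grid* over these blocks has a vertex for each way of picking one element per block, and two vertices are adjacent if they disagree in a single block. Shrinking the blocks to nonempty subsets gives a *subgrid*. A *unique sink orientation* (USO) directs the edges so that each subgrid has exactly one sink. Directed cycles are allowed.

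Gärtner, Morris and Rüst [10] introduced grid USO, extending the cube USO of Szabó and Welzl [15]. Their model covers linear programming over products of simplices and the generalized linear complementarity problem over a P-matrix (PGLCP). In these applications the orientation is implicit, and an *edge evaluation*, which reveals the direction of one edge, computes the sign of a reduced cost.

The main algorithmic result of [10] (Theorem 3.3 and Lemma 3.4 there) is that for fixed $n$, the sink can be found with an expected number of $O(N)$ edge evaluations. This is optimal, since products of linear orders already require $N-n$ evaluations. Gärtner, Matoušek, Rüst and Škovroň [9] improved the dependence on $n$, obtaining $O(nN+n^{O(n)})$. Recent work such as [16] treats randomized algorithms for acyclic orientations of growing dimension, a regime we do not address.

Much less is known about deterministic algorithms. Barba et al. [2] began their study for $n=2$. For this case, Sun, Zhang and Zhang [14] achieved $N2^{O(\sqrt{\log N})}$ edge evaluations, and $N-1$ *vertex evaluations*, each of which reveals all edges at a vertex; see also [1]. For $n\ge3$, the best published bound that we know is $O(N^{\lceil n/2\rceil})$, and it counts the more powerful vertex evaluations [1, 14].

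The linear-time derandomization of Chazelle and Matoušek [5] does not close this gap. It needs a subsystem oracle for a range space of bounded VC-dimension. Edge evaluations provide no such oracle, and the VC-dimension can be unbounded. Indeed, if all columns of a planar grid are ordered alike, then every choice of orders on the rows gives a USO.

### 1.1 Statement of Results

Throughout, $n$ is fixed, and all constants hidden in $O(\cdot)$, including those in exponents, may depend on $n$. The input is promised to be a USO. We assume neither acyclicity nor realizability, and our complexity measure is the number of edge evaluations.

#### 1.1.1 Nested Outmaps

We prove that for any two vertices, there is a dimension in which the outgoing directions of one are strictly contained in those of the other (Lemma 2.2). This strengthens the pairwise outmap condition of [15] and [10, Lemma 2.8(i)]. It implies that any choice of monotone *stopping rules*, one per block, singles out exactly one vertex (Theorem 2.4).

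#### 1.1.2 Derandomization

Our main result is a deterministic algorithm that finds the sink with

$$N(\log N)^{O(1)}$$

edge evaluations (Theorem 3.4). In particular, PGLCP with a fixed number of blocks and a generic cost vector can be solved deterministically from this many signs of reduced costs. Interleaving our algorithm with that of [10] keeps the expected bound $O(N)$ and adds a quasi-linear worst-case guarantee.

The outer loop is Clarkson's reweighting scheme [6], which needs a vertex with few outgoing edges. We design stopping rules whose unknown vertex has this property, and whose coordinates are forced into a known set of polylogarithmic size. The construction uses sampling by expanders (see [12]) and repeated thinning of samples, in the spirit of [5].

We do not obtain a deterministic linear bound, and the exponent that our proof yields grows quickly with $n$.

#### 1.1.3 Selection

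The *refined index* of a vertex lists its outdegrees in the $n$ dimensions. It determines the vertex, and the sink is the vertex of index zero. We show that the vertex with any prescribed index can be found with an expected number of $O(N)$ edge evaluations, and deterministically with $N2^{O(\sqrt{\log N})}$ evaluations (Theorem 4.3).

For $n=1$, this is selection in a linear order, and our randomized algorithm follows the bracketing idea of Floyd and Rivest [7]. For well-separated point sets, the vertex is a generalized ham-sandwich cut [4, 13], which Bereg [3] computes in linear time from the coordinates of the points.

## 2 Basics

We denote the blocks by $\Pi_1,\dots,\Pi_n$ and the element of a vertex $J$ in $\Pi_i$ by $J_i$. Fix a USO. Let $s_i(J)$ be the set of all $x\in\Pi_i\setminus\{J_i\}$ such that the edge that replaces $J_i$ with $x$ leaves $J$. We write

$$\bar s_i(J):=s_i(J)\cup\{J_i\}.$$

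The refined index of $J$ is $(|s_1(J)|,\dots,|s_n(J)|)$. We use the following result, which also applies to every subgrid.

**Theorem 2.1** ([10, Theorem 2.14]) *The refined index is a bijection from the vertex set to $\prod_i\{0,\dots,|\Pi_i|-1\}$.*

### 2.1 Nested Outmaps

We say that $J$ is *below* $K$ in dimension $i$, and that $K$ is *above* $J$, if $\bar s_i(J)\subseteq s_i(K)$. Two vertices are *nested* in dimension $i$ if one is below the other. This requires $J_i\neq K_i$ and $|s_i(J)|\ne|s_i(K)|$.

**Lemma 2.2** *Any two distinct vertices are nested in some dimension.*

*Proof* Assume that $J\neq K$ are nested in no dimension. For each $i$, we find a subset of $\Pi_i$ that contains $J_i$ and $K_i$, and that meets $s_i(J)$ and $s_i(K)$ in equally many elements.

If $\{J_i,K_i\}$ has this property, we take it. Otherwise, up to symmetry, $K_i\in s_i(J)$ and $J_i\notin s_i(K)$. As $K$ is not below $J$, there is some $y\in\bar s_i(K)\setminus s_i(J)$. This element differs from $K_i$, so it lies in $s_i(K)$. The set $\{J_i,K_i,y\}$ meets $s_i(J)$ only in $K_i$, and $s_i(K)$ only in $y$.

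In the subgrid spanned by these subsets, $J$ and $K$ have the same refined index. This contradicts Theorem 2.1. □

### 2.2 Stopping Rules

**Definition 2.3** A *stopping rule* on $\Pi_i$ is a family $\mathcal F_i$ of subsets of $\Pi_i$ that is closed under taking supersets, contains $\Pi_i$, and does not contain $\emptyset$. A vertex $J$ *stops* in dimension $i$ if $s_i(J)\notin\mathcal F_i$ and $\bar s_i(J)\in\mathcal F_i$.

**Theorem 2.4** *For any stopping rules $\mathcal F_1,\dots,\mathcal F_n$, exactly one vertex stops in all dimensions.*

*Proof* Two vertices that stop in dimension $i$ are not nested in dimension $i$. Uniqueness therefore follows from Lemma 2.2.

We prove existence by induction on $n$, for every assignment of sets $s_i(J)\subseteq\Pi_i\setminus\{J_i\}$ that satisfies the conclusion of Lemma 2.2. The case $n=0$ is trivial. For $n\geq1$, fix the first $n-1$ coordinates. The resulting $|\Pi_n|$ vertices are pairwise nested in dimension $n$, so their sets $s_n$ form a chain with sizes $0,\dots,|\Pi_n|-1$. The set $\bar s_n$ of each vertex is the set $s_n$ of the next one, or $\Pi_n$ for the last vertex. Hence exactly one of them stops in dimension $n$.

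This selects one vertex for each vertex of the grid over $\Pi_1,\dots,\Pi_{n-1}$. No two selected vertices are nested in dimension $n$, so they are nested in a smaller dimension. The induction hypothesis applies to their sets $s_1,\dots,s_{n-1}$. □

We call this vertex the *stop* of the rules. The induction is modeled on the projected orientations of [10].

## 3 Finding the Sink Deterministically

All measures below are probability measures on a block, unless stated otherwise.

### 3.1 The Algorithm REWEIGHT

**Definition 3.1** Given measures $\mu_i$ on $\Pi_i$ and targets $a_i\in[0,1]$, a vertex $J$ is *$\eta$-close* if

$$\mu_i(s_i(J))\le a_i+\eta\quad\text{and}\quad\mu_i(\bar s_i(J))\ge a_i-\eta\qquad\text{for all }i.$$

**Theorem 3.2** *Let $n$ be fixed, $0<\eta\le1$, and $\Lambda:=\eta^{-1}\log_2(2N)$. For any measures and targets, an $\eta$-close vertex can be found deterministically with $N\Lambda^{O(1)}$ edge evaluations.*

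We prove this in Sects. 3.2 and 3.3. It supplies the one step of Clarkson's scheme [6] that is normally done by random sampling.

**Algorithm 3.3**

```
REWEIGHT:
  (* Input: grid USO, given by edge evaluation oracle *)
  (* Output: its sink *)
  give every element weight 1
  LOOP
    let μ_i be proportional to the weights in block i
    J := a 1/(2n)-close vertex for the targets a_i = 0
    evaluate all edges at J
    IF J is the sink THEN RETURN J
    double the weights of all elements of s_1(J), ..., s_n(J)
  END
```

**Theorem 3.4** *For fixed $n$, REWEIGHT deterministically finds the sink of any grid USO with $N(\log N)^{O(1)}$ edge evaluations.*

*Proof* Let $T$ be the sink, and consider $\Phi:=\prod_i\mu_i(T_i)\le 1$. Initially, $\Phi\ge N^{-n}$. No vertex is below $T$, so for $J\neq T$, Lemma 2.2 gives $T_i\in s_i(J)$ for some $i$. Every doubling step therefore multiplies $\Phi$ by at least

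$$2\Big(1+\frac1{2n}\Big)^{-n}\ge \frac2{\sqrt e}>1.$$

There are $O(\log N)$ iterations, and Theorem 3.2 bounds the cost of each. □

### 3.2 The First Coordinate

To prove Theorem 3.2, we set $\gamma:=\eta/20$ and move each target by at most $10\gamma$ so that $a_i\in[10\gamma,1-10\gamma]$. It suffices to find a vertex that is $5\gamma$-close for the new targets.

We construct stopping rules of the form "the measure of $X$ reaches a threshold", where the threshold depends slightly on $X$. The next lemma forces one coordinate of the stop into a small known set. It tolerates later changes of the thresholds by up to $\rho$.

**Lemma 3.5** *With $N\Lambda^{O(1)}$ edge evaluations, one can deterministically compute*

- *a number $\rho$ with $\Lambda^{-O(1)}\le\rho\le\gamma$,*
- *measures $w_i$ and numbers $\theta_i$ with $|w_i(X)-\mu_i(X)|\le2\gamma$ for all $X\subseteq\Pi_i$ and $|\theta_i-a_i|\le\gamma$,*
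- *a set $H\subseteq[n]$ and measures $\nu_i$, $i\in H$, with supports of size $\Lambda^{O(1)}$,*

*such that the following holds. Define*

$$\Theta_i(X):=\begin{cases}\theta_i,& i\notin H,\\ \theta_i-\gamma,& i\in H,\ \nu_i(X)\ge\theta_i,\\ \theta_i+\gamma,& i\in H,\ \nu_i(X)<\theta_i.\end{cases}$$

*If a vertex $C$ satisfies*

$$w_i(s_i(C))\le\Theta_i(s_i(C))+\rho,\qquad w_i(\bar s_i(C))\ge\Theta_i(\bar s_i(C))-\rho\tag{1}$$

*for all $i$, then $C_i\in\operatorname{supp}\nu_i$ for some $i\in H$.*

*Proof* We solve many small subgrids and test their solutions against shorter and shorter lists of elements. In each dimension, either the test results remain stable down to the last list, or two tests on the same list disagree. Both outcomes lead to a threshold that prevents nesting with $C$.

Let $z=4^t$ be the smallest power of $4$ with $z\ge N/\gamma$, and set

$$Y:=(2t+1)^n,\qquad q:=2^{n+3}nY,\qquad\lambda:=\frac{\gamma}{2q},\qquad\Delta:=\frac{\lambda}{2t},$$

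$$\delta:=\rho:=\frac{\gamma\Delta}{8},\qquad\xi^2:=\frac{\delta^2}{200\,n(t+1)Y}.$$

The six displayed quantities other than $\rho$, and hence also $\rho$, lie between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. Let $L\le t$ be the smallest $j\geq 0$ with $z/4^j\le\xi^{-2}$.

*Lists and samples.* The following objects exist for each block, and we omit the block index. We use lists $A_0\supseteq A_1\supseteq\dots\supseteq A_L$, where $A_j$ has $z/4^j$ entries labeled with elements of the block. A measure on entries induces a measure on the block through the labels. Let $d_j$ be the uniform measure on $A_j$.

In $A_0$, each element $x$ occurs $\lfloor\mu(x)z\rfloor$ or $\lceil\mu(x)z\rceil$ times. Hence $|d_0(X)-\mu(X)|\le N/z\le\gamma$ for all $X$. The other lists are chosen below.

For every $k$, there is an explicit $8$-regular multigraph on $k^2$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2<8$ ([8], see [12, Theorem 8.2]). For $j<L$, we put this graph on $A_j$. A suitable power $W$ of its normalized adjacency matrix has nontrivial eigenvalues of absolute value at most $\xi$, and $\xi^{-O(1)}$ nonzero entries per row. For $m\in[z]$, let the *sample* $p_j^m$ be the row of $W$ with number $m\bmod|A_j|$. On the last level, we set $p_L^m:=d_L$.

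All samples have supports of size $\Lambda^{O(1)}$. For every set $F$ of entries of $A_j$, applying $W$ to the centered indicator vector of $F$ gives

$$\frac1z\sum_{m}\big(p_j^m(F)-d_j(F)\big)^2\le\xi^2.\tag{2}$$

For $j<L$, applying $W$ to a unit vector gives

$$\sum_{x\in A_j}p_j^m(x)^2\le|A_j|^{-1}+\xi^2\le2\xi^2.\tag{3}$$

*Probes.* Let $\Gamma:=\prod_i\{a_i+\lambda,a_i+2\lambda,\dots,a_i+q\lambda\}$. For $m\in[z]$ and $b\in\Gamma$, consider the subgrid spanned by the supports of the samples $p_0^m$ of the $n$ blocks. We evaluate all its edges and determine the stop $K=K^{m,b}$ of the rules $\{X: p_0^m(X)\ge b_i\}$. This *probe* satisfies

$$p_0^m(s_i(K))<b_i\le p_0^m(\bar s_i(K)).\tag{4}$$

*Thinning.* Once $A_j$ is known, we evaluate the edges from each probe $K^{m,b}$ to the elements in the support of $p_j^m$. If $j<L$, we then split $A_j$ into quadruples and keep one entry of each to form $A_{j+1}$. Let $\tilde p_{j+1}^m$ be four times the restriction of $p_j^m$ to $A_{j+1}$. Its total mass need not be one.

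Suppose that the kept entries were chosen uniformly and independently. For $Z\in\{s_i(K^{m,b}),\bar s_i(K^{m,b})\}$, the variable $\tilde p_{j+1}^m(Z)$ would have mean $p_j^m(Z)$ and variance at most $4\sum_xp_j^m(x)^2\le8\xi^2$, by (3). These variables depend only on edges that are already known. The method of conditional expectations therefore yields a deterministic choice for which

$$\big(\tilde p_{j+1}^m(Z)-p_j^m(Z)\big)^2$$

is at most $8\xi^2$ on average over $m$, $b$ and the two sets $Z$.

Call $(m,b)$ *regular* if $|\tilde p_{j+1}^m(Z)-p_j^m(Z)|\le\delta$ in all dimensions, for all $j<L$ and both $Z$. By Markov's inequality, the fraction of irregular pairs is at most $16nL\xi^2/\delta^2<1/2$.

There are $zq^n=N\Lambda^{O(1)}$ probes, and each costs $\Lambda^{O(1)}$ edge evaluations. No further evaluations are made.

*Types.* For a regular pair $(m,b)$ with probe $K$ and a dimension $i$, consider the inequalities

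$$p_j^m(s_i(K))\le b_i+j\Delta,\qquad p_j^m(\bar s_i(K))\ge b_i-j\Delta.\tag{5}$$

By (4), both hold for $j=0$. The *type* in dimension $i$ is $0$ if both hold for all $j\le L$. Otherwise, let $j$ be the first level on which one fails. The type is $+j$ if the left inequality fails, and $-j$ if the right one fails. They cannot both fail.

There are at most $Y$ type vectors, so at least a $1/(2Y)$ fraction of all pairs are regular of one common type $\tau$. Call $b$ *good* if $(m,b)$ is regular of type $\tau$ for at least $z/(4Y)$ values of $m$. At least $q^n/(4Y)=2^{n+1}nq^{n-1}$ points of $\Gamma$ are good.

Set $H:=\{i:\tau_i=0\}$, and suppose first that $H\ne\emptyset$. Extend each $\sigma\in\{\pm1\}^H$ by zeros to a vector in $\mathbb R^n$. At most $nq^{n-1}$ lines of direction $\sigma$ meet $\Gamma$, and each contains at most one last good point. There are at most $2^n$ directions, so some good point $b^*$ is last in none of them. For every $\sigma$, we thus have a good point $b^\sigma$ with

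$$\lambda\le\sigma_i(b_i^\sigma-b^*_i)\le\gamma/2\quad(i\in H),\qquad b_i^\sigma=b_i^*\quad(i\notin H).\tag{6}$$

If $H=\emptyset$, we take any good point as $b^*$ and as $b^\sigma$.

*Output.* For $i\in H$, set

$$w_i:=d_0,\qquad\nu_i:=d_L,\qquad\theta_i:=b_i^*.$$

For $\tau_i=\pm j$, set $h_i:=b_i^*\pm(j-\tfrac12)\Delta$ and

$$w_i:=(1-\gamma)d_0+\gamma d_j,\qquad\theta_i:=(1-\gamma)b_i^*+\gamma h_i.$$

The bounds on $w_i$ and $\theta_i$ follow from $q\lambda=\gamma/2$ and $L\Delta\le\lambda/2$.

*Correctness.* Assume that $C$ satisfies (1), and that $C_i\notin\operatorname{supp}\nu_i$ for all $i\in H$. In the dimension under discussion, write $S:=s_i(C)$ and $\bar S:=\bar s_i(C)$.

Call $m$ *accurate* if, in every dimension, all $p_j^m$ and $\tilde p_j^m$ agree with $d_j$ up to $\delta$ on $S$ and on $\bar S$. By (2), the mean square error on a fixed set is at most $\xi^2$ for $p_j^m$ and at most $16\xi^2$ for $\tilde p_j^m$. The fraction of inaccurate $m$ is therefore at most

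$$34\,n(L+1)\xi^2/\delta^2<1/(4Y).$$

For $i\in H$, we have $\nu_i(S)=\nu_i(\bar S)$. Define $\sigma_i$ by $\Theta_i(S)=\Theta_i(\bar S)=\theta_i+\sigma_i\gamma$. As $b:=b^\sigma$ is good, there is an accurate $m$ such that $(m,b)$ is regular of type $\tau$. Let $K$ be its probe. We show that $K\ne C$, and that $K$ and $C$ are nested in no dimension. This contradicts Lemma 2.2.

By (4) and accuracy, in every dimension,

$$K\text{ below }C\ \Rightarrow\ d_0(S)\ge b_i-\delta,\qquad K\text{ above }C\ \Rightarrow\ d_0(\bar S)\le b_i+\delta.\tag{7}$$

*Case 1: $i\in H$ and $\sigma_i=+1$.* Using (5) on level $L$ and (6), we get

$$\nu_i(\bar s_i(K))\ge\theta_i+\lambda/2>\nu_i(\bar S).$$

So $K\ne C$, and $K$ is not below $C$. If $K$ were above $C$, then (6) and (7) would give $w_i(\bar S)\le\theta_i+\gamma/2+\delta<\theta_i+\gamma-\rho$, contrary to (1).

*Case 2: $i\in H$ and $\sigma_i=-1$.* Now $\nu_i(s_i(K))\le\theta_i-\lambda/2<\nu_i(S)$. So $K\neq C$, and $K$ is not above $C$. If $K$ were below $C$, we would get $w_i(S)\ge\theta_i-\gamma/2-\delta>\theta_i-\gamma+\rho$, contrary to (1).

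*Case 3: $\tau_i=\pm j$.* Here $b_i=b_i^*$. For type $+j$, put $(Z,p',p''):=(s_i(K),p_j^m,\tilde p_j^m)$. For type $-j$, put $(Z,p',p''):=(\bar s_i(K),\tilde p_j^m,p_j^m)$. The failure of (5) on level $j$, its validity on level $j-1$, and regularity yield

$$p'(Z)\ge h_i+\Delta/2-\delta,\qquad p''(Z)\le h_i-\Delta/2+\delta.$$

These two values differ by more than $2\delta$, so accuracy implies $K\ne C$.

If $K$ is below $C$, then $Z\subseteq S$, and hence $d_j(S)\ge h_i+\Delta/2-2\delta$. Together with (7), this gives

$$w_i(S)\ge\theta_i+\gamma\Delta/2-2\delta=\theta_i+2\rho.$$

If $K$ is above $C$, then $\bar S\subseteq Z$, and hence $d_j(\bar S)\le h_i-\Delta/2+2\delta$. With (7), this gives $w_i(\bar S)\le\theta_i-2\rho$. Both conclusions contradict (1). □

### 3.3 The Remaining Coordinates

With one coordinate confined to a small set, we can afford to solve problems of lower dimension. We use their solutions to confine the other coordinates, one at a time.

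*Proof of Theorem 3.2* We use induction on $n$. For $n=1$, the construction makes no recursive call. Apply Lemma 3.5, and set

$$\Theta_i^1:=\Theta_i,\qquad P_1:=\bigcup_{i\in H}\operatorname{supp}\nu_i,\qquad\gamma_1:=\gamma,\qquad\gamma_k:=\frac{\rho}{2\cdot8^{k-2}}\quad(k\ge2).$$

For $k=2,\dots,n$, we perform the following *stage*. Go through all choices of

- a set $I$ of $k-1$ dimensions, with an element $x_i\in P_{k-1}\cap\Pi_i$ for each $i\in I$, and
- a possible value $\vartheta_i$ of $\Theta_i^{k-1}$ and a sign $\sigma_i$ for each $i\notin I$.

For each choice, fix the coordinates in $I$ to the $x_i$. By induction, find a vertex $K$ of the resulting grid of dimension $n-k+1$ that is $\gamma_k/8$-close for the measures $w_i$ and the targets $\vartheta_i+\sigma_i\gamma_k/2$. Evaluate all edges at $K$, and call $K$ a *witness*.

By Carathéodory's theorem, there is a measure $\nu_i^k$ that equals $w_i$ on $s_i(K)$ and $\bar s_i(K)$ for all witnesses $K$ of the stage, and whose support has size at most one more than the number of these sets. Let $P_k$ be the union of $P_{k-1}$ and these supports. Define

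$$\Theta_i^k(X):=\begin{cases}\Theta_i^{k-1}(X)-\gamma_k,&\nu_i^k(X)\ge\Theta_i^{k-1}(X),\\ \Theta_i^{k-1}(X)+\gamma_k,&\text{otherwise.}\end{cases}$$

The function $\Theta_i^k$ has at most $2^k$ possible values. They are within $3\gamma$ of $a_i$, and so they lie in $(0,1)$, as do the targets of the witnesses. Since $\gamma_k\le\gamma_{k-1}/2$, induction on $k$ shows that distinct values differ by at least $2\gamma_k$.

It follows that $\Theta_i^k$ is non-increasing under inclusion. Indeed, let $X\subseteq X'$. If $\Theta_i^{k-1}$ agrees on the two sets, we use $\nu_i^k(X)\le\nu_i^k(X')$. Otherwise it drops by at least $2\gamma_{k-1}$, which the new step cannot undo.

Hence the families

$$\mathcal F_i:=\{X\subseteq\Pi_i: w_i(X)\ge\Theta_i^n(X)\}$$

are stopping rules. Let $C$ be their stop. It is $5\gamma$-close, because $w_i$ is within $2\gamma$ of $\mu_i$.

**Claim** *For $k=1,\dots,n$, at least $k$ coordinates of $C$ lie in $P_k$.*

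We have $|\Theta_i^n-\Theta_i^1|\le\rho$, so $C$ satisfies (1). This settles $k=1$.

Assume that the claim holds for $k-1$ but fails for $k$. Then exactly $k-1$ coordinates of $C$ lie in $P_k$, and they all lie in $P_{k-1}$. Let $I$ be the set of their dimensions.

For $i\notin I$, write $S:=s_i(C)$ and $\bar S:=\bar s_i(C)$. As $C_i\notin P_k$, none of the measures used to define $\Theta_i^k$ distinguishes $S$ from $\bar S$. On both sets, $\Theta_i^{k-1}$ therefore takes the same value $\vartheta_i$, and $\Theta_i^k$ takes the same value $\vartheta_i+\sigma_i\gamma_k$. Later stages change the threshold by at most $\gamma_k/7$, so

$$w_i(S)\le\vartheta_i+\sigma_i\gamma_k+\gamma_k/7,\qquad w_i(\bar S)\ge\vartheta_i+\sigma_i\gamma_k-\gamma_k/7.$$

Let $K$ be the witness for $I$, the elements $x_i=C_i$, and these $\vartheta_i$ and $\sigma_i$. If $\sigma_i=+1$, then

$$w_i(s_i(K))\le\vartheta_i+\tfrac58\gamma_k<w_i(\bar S),\qquad\nu_i^k(\bar s_i(K))\ge\vartheta_i+\tfrac38\gamma_k>\nu_i^k(\bar S).$$

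If $\sigma_i=-1$, then

$$w_i(\bar s_i(K))\ge\vartheta_i-\tfrac58\gamma_k>w_i(S),\qquad\nu_i^k(s_i(K))\le\vartheta_i-\tfrac38\gamma_k<\nu_i^k(S).$$

In either case, $K\ne C$, and $K$ is neither above nor below $C$ in dimension $i$. In the dimensions of $I$, the two vertices have equal coordinates. This contradicts Lemma 2.2 and proves the claim.

Thus all coordinates of $C$ lie in $P_n$. We evaluate the edges at every vertex with this property and return one that is $5\gamma$-close.

By induction on $k$, the sets $P_k$ and the numbers of witnesses have size $\Lambda^{O(1)}$. Every recursive call asks for accuracy $\Lambda^{-O(1)}$ and so costs $N\Lambda^{O(1)}$ evaluations. The total is $N\Lambda^{O(1)}$. □

## 4 Selection

We now search for the vertex $C$ with a given refined index $r$.

### 4.1 A Simple Algorithm

**Lemma 4.1** *For fixed $n$, the vertex $C$ can be found with an expected number of $O(N\log^nN)$ edge evaluations.*

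*Proof* For $x\in\Pi_n$, let $K_x$ be the vertex with last coordinate $x$ whose index agrees with $r$ in the first $n-1$ dimensions. It exists by Theorem 2.1.

By Lemma 2.2, the $K_x$ are pairwise nested in dimension $n$. This orders $\Pi_n$ linearly, with $s_n(K_x)$ being the set of predecessors of $x$. We need the element with exactly $r_n$ predecessors. Quickselect finds it with $O(\log N)$ random pivots in expectation. Each pivot $x$ costs one recursive call in dimension $n-1$ to find $K_x$, and at most $N$ further evaluations. □

### 4.2 Brackets

Fix $\varepsilon\le1/20$ and an integer $M\ge1/\varepsilon$. Consider a grid with block sizes $z_i$. A block is *large* if $z_i>M$, and *small* otherwise. For a large block, a sign $\sigma_i$ is *admissible* if $0\le r_i/z_i+3\sigma_i\varepsilon<1$. At least one sign is admissible.

A *bracketing family* contains, for each vector $\sigma$ of admissible signs of the large blocks, a vertex $K^\sigma$ with

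$$|s_i(K^\sigma)|=r_i\ \ (i\text{ small}),\qquad0<\sigma_i\big(|s_i(K^\sigma)|-r_i\big)\le5\varepsilon z_i\ \ (i\text{ large}).\tag{8}$$

If no block is large, the family consists of $C$ alone. Otherwise, a *bracket* is a triple $(i,D,U)$ with $i$ large, where

- $U=s_i(K^\sigma)$ for some $\sigma$ with $\sigma_i=+1$, or $U=\Pi_i$ if $+1$ is not admissible, and
- $D=\bar s_i(K^{\sigma'})$ for some $\sigma'$ with $\sigma'_i=-1$, or $D=\emptyset$ if $-1$ is not admissible.

There are at most $n4^n$ brackets.

**Lemma 4.2** *If some block is large, then some bracket satisfies $D\subseteq s_i(C)$, $\bar s_i(C)\subseteq U$, and $|U\setminus D|\le10\varepsilon z_i$.*

*Proof* By Lemma 2.2 and (8), each $K^\sigma$ is nested with $C$ in some large dimension $i$. It is above $C$ there if $\sigma_i=+1$, and below $C$ otherwise. We say that it *realizes* the sign $\sigma_i$ in dimension $i$.

Suppose that every large dimension has an admissible sign that no vertex of the family realizes. The vertex $K^\sigma$ for the vector of these signs would then realize nothing, a contradiction. Hence all admissible signs are realized in some dimension $i$, which gives the two inclusions. By (8) and the definition of admissibility, $|U|\le r_i+5\varepsilon z_i$ and $|D|\ge r_i-5\varepsilon z_i$. □

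For this bracket, replace $\Pi_i$ with $U\setminus D$ and $r_i$ with $r_i-|D|$. Then $C$ remains the vertex with the prescribed index.

The algorithm SELECT computes a bracketing family. If no block is large, it reports the single vertex of the family. Otherwise it evaluates all edges at the vertices of the family, and recurses on every bracket with

$$D\subseteq U,\qquad |D|\le r_i<|U|,\qquad|U\setminus D|\le10\varepsilon z_i.$$

The parameters $\varepsilon$ and $M$ stay fixed. In the end, every reported vertex is checked in the original grid.

**Theorem 4.3** *For fixed $n$, the vertex of a grid USO with any prescribed refined index can be found*

*(i) with an expected number of $O(N)$ edge evaluations, and*

*(ii) deterministically with $N2^{O(\sqrt{\log N})}$ edge evaluations.*

*Proof* We may assume that $N$ is large.

(i) Set $\varepsilon:=N^{-1/3}$ and $M:=\lceil N^{3/4}\rceil$. To compute a bracketing family, we keep the small blocks and replace each large block with a uniformly random $M$-subset $R_i$. In this subgrid, we use Lemma 4.1 to find the vertex $K^\sigma$ with index $r_i$ in the small dimensions and $\lfloor M(r_i/z_i+3\sigma_i\varepsilon)\rfloor$ in the large ones. The expected cost is $O(M\log^nM)=O(N)$.

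By Hoeffding's inequality for sampling without replacement [11], the bound

$$\left|\frac{|s_i(J)\cap R_i|}{M}-\frac{|s_i(J)|}{z_i}\right|\le\varepsilon$$

holds for all vertices $J$ and all large $i$, except with probability $2nN^ne^{-2\varepsilon^2M}=o(1)$. Since $1/M\le\varepsilon$, it implies (8).

As $10\varepsilon N\le M$, each recursive call makes one large block small. There are thus $O(1)$ calls, each of expected cost $O(N)$. Following the brackets of Lemma 4.2, we see that $C$ is reported with probability $1-o(1)$. We repeat the algorithm until this happens.

(ii) Set $\varepsilon:=2^{-\sqrt{\log_2N}}$ and $M:=\lceil1/\varepsilon\rceil$. We obtain $K^\sigma$ from Theorem 3.2 with uniform measures and $\eta:=1/(3M)$. The target is $(r_i+\frac12)/z_i$ for a small block, and $r_i/z_i+3\sigma_i\varepsilon$ for a large one.

In a small block, $\eta<1/(2z_i)$ forces $|s_i(K^\sigma)|=r_i$. In a large block, $|s_i(K^\sigma)|/z_i$ is within $\eta+1/z_i\le\frac43\varepsilon$ of the target. So (8) holds.

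Each recursive call shrinks a block to at most $10\varepsilon$ times its size, so the recursion has depth $O(\sqrt{\log N})$. There are $2^{O(\sqrt{\log N})}$ calls, and each costs $N2^{O(\sqrt{\log N})}$ edge evaluations. □
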